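# Approximating Node Deletion Problems for Matrix Partitions

Claude

*Autonomous unpublished manuscript*

We study the problem of deleting a minimum weight set of nodes so that the rest of a graph splits into parts with a prescribed pattern of complete, empty and unrestricted connections. Node deletion to a clique, to a biclique and to a bipartite graph are special cases. For every fixed pattern, with or without lists, we prove one of two alternatives. Either there is a randomized constant factor approximation running in time $n^{O(\log n)}$, or, assuming the Unique Games Conjecture, every constant factor is NP-hard. The alternative is determined by a finite family of graphs attached to the pattern. The running time is polynomial when the pattern avoids one $2\times2$ submatrix. When arbitrary lists are allowed, we also show that the exact problem is either solvable by polynomially many minimum cuts or NP-hard.

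*Key Words:* approximation algorithm; node deletion; matrix partition; biclique; bipartization; polymorphism

## 1. INTRODUCTION

Hochbaum [Hoc98] showed that node deletion to a biclique is solvable by minimum cuts or is 2-approximable, depending on the variant. She contrasted this with bipartization, for which only a logarithmic factor was known, and attributed the difference to the completeness requirement. Our aim is to determine which combinations of completeness and independence requirements permit a constant factor.

Let $M$ be a symmetric $m\times m$ matrix over $\{0,1,*\}$. Write $G(u,v)=1$ if $u,v$ are adjacent in $G$, and $G(u,v)=0$ otherwise. An *$M$-partition* [FHKM03] gives each node a label $f(v)\in[m]$ so that
$$M[f(u),f(v)]\in\{*,\,G(u,v)\}\qquad\text{for all }u\ne v.$$
Fix a family $\mathcal A$ of nonempty subsets of $[m]$. In the problem ND$(M,\mathcal A)$, each node has a weight $\omega_v\ge0$ and a list $A(v)\in\mathcal A$. We seek a minimum weight set of nodes whose deletion leaves a graph with an $M$-partition respecting the lists. The problem without lists is $\mathcal A=\{[m]\}$. Examples include:

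- *Biclique with independent sides,* $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and *two separated cliques,* $\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$.
- *Biclique with unrestricted sides,* $\left(\begin{smallmatrix}*&1\\1&*\end{smallmatrix}\right)$, with lists used to place one node on each side.
- *Bipartization,* $\left(\begin{smallmatrix}0&*\\ *&0\end{smallmatrix}\right)$.
- *Split graphs,* $M_{\rm split}=\left(\begin{smallmatrix}0&*\\ *&1\end{smallmatrix}\right)$.

Call $M$ *split-free* if no two rows and two columns, in any order, form $M_{\rm split}$. All the node problems of [Hoc98] have split-free matrices.

Section 2 attaches to $(M,\mathcal A)$ finitely many graphs, its *extremal templates*. Our main result is a criterion in terms of their polymorphisms.

**THEOREM 1.1.** *Fix $M$ and $\mathcal A$.*

(i) *If every extremal template has a near-unanimity polymorphism and symmetric polymorphisms of all arities, then* ND$(M,\mathcal A)$ *has a randomized algorithm with constant expected ratio and running time $n^{O(\log n)}$. The time is polynomial if $M$ is split-free.*

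(ii) *If some extremal template has no near-unanimity polymorphism, then approximation within any constant is NP-hard.*

(iii) *In the remaining case, approximation within any constant is NP-hard assuming the Unique Games Conjecture.*

A proof of that conjecture has been announced [Ope26]. We keep it as a hypothesis.

The approximability of hereditary node deletion problems has been studied since Lund and Yannakakis [LY93]. For matrix partitions, the approximation results known to us concern particular families, such as partitions into cliques and independent sets [KP15]. For *recognition with arbitrary lists*, Feder and Hell [FH06] proved that every matrix gives an NP-complete or a quasi-polynomial problem. Theorem 1.1 is a counterpart for approximation, and it does not need lists.

In constraint satisfaction, Dalmau, Krokhin and Manokaran [DKM18] showed, for languages with equality and constants, that near-unanimity is necessary for a constant factor unless P = NP. They characterized bounded integrality gap by Lipschitz distributions on symmetric polymorphisms, and constructed such distributions in special cases. Minimum cost problems are treated in [DHL25], and are classified in [KZ26] in the presence of a conservative majority polymorphism. These results do not cover all our templates, so we prove the rounding theorem that we need.

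Section 2 reduces matrix partitions to templates and back. Section 3 treats exact solvability, Section 4 the approximation algorithm, and Section 5 hardness.

### Notation

The input has $n$ nodes, and running times suppress a polynomial in the input length. For distributions on a finite set, $\|p-q\|=\max_S|p(S)-q(S)|$. The numbers $p(S)$ are the *subset sums* of $p$. The least positive difference between two of them is $\operatorname{gap}(p)$.

## 2. TEMPLATES: A REDUCTION TECHNIQUE

### 2.1. Definitions

A *frame* consists of at most $4^m$ *sorts*, a list $A_s\in\mathcal A$ for each sort, and a *background* $\beta(s,t)=\beta(t,s)\in\{0,1\}$. A *sorted graph* is a graph, with loops allowed, in which each node has a sort. Homomorphisms preserve sorts and edges.

**DEFINITION 1.** A *template* on a frame is a choice of sets $L_s\subseteq A_s$, possibly empty, with
$$M[a,b]\in\{*,\beta(s,t)\}\qquad\text{for all }a\in L_s,\ b\in L_t.$$
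We regard it as a sorted graph $H$ with nodes $(s,a)$, $a\in L_s$. Nodes $(s,a)$ and $(t,b)$ are adjacent when $M[a,b]=*$.

A template $H$ is *extremal* if all its endomorphisms are automorphisms, and $H\to H'$ implies $H'\to H$ for every template $H'$ on the same frame. Every template maps to an extremal one. Indeed, among the homomorphically maximal templates above it, take one with the fewest nodes. The image of an endomorphism induces an equivalent template, so all endomorphisms are bijective.

The nodes of $H^q$ are the $q$-tuples of nodes of a common sort, with coordinatewise adjacency. A *polymorphism* is a homomorphism $H^q\to H$. It is *symmetric* if it ignores the order of its arguments. It is a *near-unanimity* (NU) polymorphism if $q\ge3$ and it returns $a$ whenever at least $q-1$ arguments equal $a$.

The *template deletion problem* TD$(H)$ is to delete a minimum weight set of nodes from a sorted graph so that the rest maps to $H$.

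**THEOREM 2.1.**

(i) *Suppose* TD$(H)$ *has a polynomial time $\gamma$-approximation for every extremal $H$. Then* ND$(M,\mathcal A)$ *has a $\gamma$-approximation in time $n^{O(\log n)}$, and in polynomial time if $M$ is split-free.*

(ii) *For every extremal $H$ and fixed $0<\varepsilon<1$, a polynomial reduction turns a $\gamma$-approximation for* ND$(M,\mathcal A)$ *into a $\gamma/(1-\varepsilon)$-approximation for* TD$(H)$.

### 2.2. From Partitions to Templates

A family of lists is *pure* if no submatrix $M[P,Q]$, with $P,Q$ in the family, contains both 0 and 1. Here $P=Q$ is allowed. The next lemma uses the branching method of [FHKM03, FH06].

**LEMMA 2.1.** *In time $n^{O(\log n)}$ one can generate pure list assignments $L(v)\subseteq A(v)$ such that every list-respecting $M$-partition of an induced subgraph respects one of them. For split-free $M$, at most $(n+1)^m$ assignments suffice, and the time is polynomial.*

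*Proof.* Suppose lists $P,Q$ in use violate purity, with $|P|\ge|Q|$. Choose $a,b\in P$ and $c,d\in Q$ with $M[a,c]=0$ and $M[b,d]=1$. Let $X,Y$ be the sets of nodes currently having these lists. Call $x\in X$ *dense* if it is adjacent to at least half of $Y\setminus\{x\}$. Its *risky label* is $a$ if it is dense, and $b$ otherwise.

In one branch, every node of $X$ loses its risky label. In addition, for each $x\in X$ there is a branch in which $x$ is assumed to be kept with its risky label. If $x$ is dense, remove $c$ from the lists of its neighbors in $Y$. Otherwise remove $d$ from the lists of its nonneighbors in $Y\setminus\{x\}$. If $x\in Y$, also reduce its own list to the risky label. Every partition survives in some branch.

Repeat with the same $P,Q$ until one of them is no longer in use. This takes $O(\log n)$ steps, since the first branch empties $X$ and the others at least halve $Y$. Such a stage eliminates a list and introduces only lists shorter than it. The vector counting the distinct lists of sizes $m,m-1,\dots$ therefore decreases lexicographically. The number of stages is thus bounded in terms of $m$.

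For the second claim, guess the set $\Lambda$ of labels used and one representative node for each. Give the representatives singleton lists. At every other node, retain only the labels of $\Lambda$ consistent with all representatives. Any two labels $a,b$ in one list are now *alike*, meaning that no $z\in\Lambda$ has $\{M[a,z],M[b,z]\}=\{0,1\}$. If $a,b$ are alike, $c,d$ are alike, $M[a,c]=0$ and $M[b,d]=1$, then $M[a,d]=M[b,c]=*$. A violation of purity would therefore exhibit $M_{\rm split}$. ∎

*Proof of Theorem* 2.1(i). For a pure assignment, take the pairs $s(v)=(A(v),L(v))$ as sorts. Set $\beta(s,t)=1$ if $M[L_s,L_t]$ contains a 1, and $\beta(s,t)=0$ otherwise. The lists form a template $H_0$. Let $F$ join distinct $u,v$ when $G(u,v)\ne\beta(s(u),s(v))$.

For any template on this frame, a labeling from its lists is an $M$-partition exactly when it is a homomorphism from $F$. The same holds on induced subgraphs. Choose an extremal $H$ with $H_0\to H$, and approximate TD$(H)$ on $F$. The result is feasible for the original problem. For an assignment respected by an optimal partition, the optimum of TD$(H)$ is at most the original optimum. Return the cheapest solution found. ∎

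### 2.3. From Templates to Partitions

We simulate an edge by a pseudorandom bipartite graph, as in [FHX07, BK24]. Extremality takes the place of the lists $L_s$, which cannot be imposed directly.

*Proof of Theorem* 2.1(ii). Given $F$, let $F^+$ be its disjoint union with a copy of $H$ in which every node is heavier than all of $F$. Let $N=2^q$ be a large constant. Replace each node $v$ by a *cloud* $\{v\}\times\mathbb F_2^q$, whose nodes have weight $\omega_v/N$ and list $A_{s(v)}$. For distinct nodes put
$$G((u,x),(v,y))=\begin{cases}\langle x,y\rangle&\text{if }uv\text{ is an edge or loop of }F^+,\\ \beta(s(u),s(v))&\text{otherwise.}\end{cases}$$
A solution of TD$(H)$, extended by the identity on $H$, gives a solution for $G$ of the same cost.

Conversely, take a solution for $G$ of cost $z$. Call $v$ *lost* if fewer than $\varepsilon N$ nodes of its cloud remain. The lost nodes weigh at most $z/(1-\varepsilon)$. If a node of the copy of $H$ is lost, delete all of $F$. Otherwise choose, for each node $v$ that is not lost, a label $f(v)$ used at least $\varepsilon N/m$ times in its cloud.

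Orthogonality of the Hadamard matrix gives
$$\Big|\sum_{x\in S,\,y\in T}(-1)^{\langle x,y\rangle}\Big|\le N^{3/2}.$$
Suppose $(\varepsilon N/m)^2>N^{3/2}+2N$. Then both inner products occur, on pairs $x\ne y$, between any two sets of size at least $\varepsilon N/m$. Hence $M[f(u),f(v)]=*$ on the edges and loops of $F^+$. On all other pairs, including $u=v$, the entry lies in $\{*,\beta(s(u),s(v))\}$.

The chosen labels therefore form a template $H'$, and $f$ is a homomorphism to it. The copy of $H$ gives $H\to H'$, so $H'\to H$. Deleting the lost nodes is thus feasible for TD$(H)$. ∎

Both reductions also apply when no deletions are allowed. The constraint satisfaction dichotomy [Bul17, Zhu20] says that deciding $F\to H$ is polynomial or NP-complete. The theorem of Feder and Hell consequently extends to problems without lists.

**COROLLARY 2.1.** *For every $M$ and $\mathcal A$, deciding whether a list-respecting $M$-partition exists is NP-complete or solvable in time $n^{O(\log n)}$.*

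## 3. THE PROBLEMS SOLVABLE BY MINIMUM CUT

Fix $\Lambda\subseteq[m]$. Say that $a$ *dominates* $b$ if $M[a,z]\in\{*,M[b,z]\}$ for all $z\in\Lambda$. Define a graph $\Gamma_\Lambda$ on $\Lambda$, with loops allowed. Join $a,b$ if $M[a,b]\ne*$, or if they are alike and neither dominates the other.

**THEOREM 3.1.** *Let $\mathcal A$ contain all nonempty lists. If every $\Gamma_\Lambda$ is bipartite, then* ND$(M,\mathcal A)$ *is solved exactly by at most $(n+1)^m$ minimum cuts. Otherwise it is NP-hard.*

For matrices with no entry 1, an exact dichotomy is due to [EFMR24].

*Proof.* Guess $\Lambda$ and representatives as in Lemma 2.1. Repeatedly remove from a list any label dominated by another label in it. This loses no feasible deletion set.

Form a *conflict graph* on the pairs $(v,a)$, $a\in L(v)$, with weights $\omega_v$. Join distinct pairs having the same node. For $u\ne v$, join $(u,a)$ to $(v,b)$ when $M[a,b]=1-G(u,v)$. The independent sets are the partitions of induced subgraphs. This graph maps to $\Gamma_\Lambda$, so it is bipartite. A minimum cut finds a maximum weight independent set, as for the bipartite node biclique problem in [Hoc98].

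Now suppose $\Gamma_\Lambda$ is not bipartite. A loop at $a$ gives vertex cover in $G$ or its complement, using the list $\{a\}$. Otherwise take a shortest odd cycle, which is chordless. Use as lists the singletons of $\Lambda$ and those cycle edges $\{a,b\}$ with $M[a,b]=*$.

This family is pure. As in Lemma 2.1, a violation would require cycle edges $\{a,b\}$ and $\{c,d\}$ of this kind with $M[a,c]=0$ and $M[b,d]=1$. The four labels would be distinct and would span a 4-cycle, which is impossible. Thus any two nodes have a background adjacency that imposes no restriction. *Linking* them, by reversing that adjacency, forbids exactly the label pairs whose entry is not $*$.

Given a graph $F$, give its nodes the list $\{a_1\}$, where $a_1$ lies on the cycle. Replace each edge by a linked path of nodes with singleton lists, going once around the cycle. When a step $ab$ has $M[a,b]=*$, choose $c,d\in\Lambda$ with
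$$M[a,c]\ne*=M[b,c],\qquad M[b,d]\ne*=M[a,d].$$
These exist because $a,b$ are alike and neither dominates the other. Implement that step by a linked path with lists $\{a\},\{c\},\{a,b\},\{d\},\{b\}$. It contributes a path of length five to the conflict graph.

The conflict graph is now $F$ with every edge replaced by a path of one fixed odd length $\ell$. Its independence number exceeds that of $F$ by $|E(F)|(\ell-1)/2$. This proves NP-hardness, even with unit weights. ∎

## 4. THE PROBLEMS WITH A CONSTANT FACTOR APPROXIMATION

Let $H$ be an extremal template with an NU polymorphism $u$ of arity $k+1$ and symmetric polymorphisms of all arities. Let $D$ be its node set, $D_s$ the nodes of sort $s$, and $E_{st}\subseteq D_s\times D_t$ the adjacency relation. We may assume $D\neq\emptyset$.

Let $\mathcal C$ be the set of idempotent operations on $D$ preserving all $D_s$ and $E_{st}$. Composing a symmetric polymorphism with an automorphism makes it idempotent. Values on tuples of mixed sorts are unconstrained. Hence $\mathcal C$ contains $u$ and symmetric operations of all arities.

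A relation is *closed* if $\mathcal C$ preserves it. We write $\langle S\rangle$ for the closure of $S$.

### 4.1. Formulation and Rounding

**THEOREM 4.1.** *There is a constant $C$ with the following property. Let $X$ be a finite set of rational distributions on $D$, and let $0<\eta\le1$. Consider finitely many requests $(p,\varepsilon)$ with $p\in X$ and $\varepsilon\ge\eta$. A randomized algorithm, polynomial in the input length and $1/\eta$, grants each request with probability at least $1-C\varepsilon$. In every outcome there is a map $f:X\to D$ such that:*

(a) *if $p_1,\dots,p_l\in X$, $l\le k$, are the marginals of a distribution on a closed relation $Q$, then $(f(p_1),\dots,f(p_l))\in Q$;*

(b) *if $(p,\varepsilon)$ is granted, then $f(p')=f(p)$ for all $p'\in X$ with $\|p'-p\|\le\varepsilon$.*

*Proof of Theorem* 1.1(i). By Theorem 2.1 it suffices to approximate TD$(H)$. First delete all nodes whose sort has $D_s=\emptyset$. Guess the largest weight $\omega^*$ deleted by an optimal solution of the remaining instance, taking $\omega^*=0$ if nothing is deleted.

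The relaxation has a distribution $p_v$ on $D_{s(v)}$ and a variable $z_v\ge0$ for each node. Call an edge $vv'$ *impossible* if $E_{s(v)s(v')}$ is empty. Every other edge has a distribution $\pi$ on that relation, with marginals $\pi_1,\pi_2$.

$$
\text{(LP)}\qquad
\begin{array}{lll}
\text{Min}&\sum_v\omega_vz_v\\
\text{subject to}&\|\pi_1-p_v\|\le z_v,\ \ \|\pi_2-p_{v'}\|\le z_{v'}&\text{for }vv'\text{ not impossible}\\
&z_v+z_{v'}\ge1&\text{for }vv'\text{ impossible}\\
&z_v=0&\text{for }\omega_v>\omega^*.
\end{array}
$$

Its value is at most OPT. Let $X$ contain all the $p_v$ and all the edge marginals. For each $v$ with $\omega_v\le\omega^*$, request $(p_v,z_v+1/n)$. Delete $v$ if its request is refused or $z_v\ge1/2$.

No impossible edge survives. At a surviving node, $f$ takes the same value on $p_v$ and on all its edge marginals, by (b) or because $z_v=0$. By (a), $v\mapsto f(p_v)$ is a homomorphism. The expected cost is at most $(C+2)\mathrm{OPT}+C\omega^*\le(2C+2)\mathrm{OPT}$. ∎

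The rest of this section proves Theorem 4.1. We compare subset sums with random thresholds, as in [KOTYZ12], but use thresholds at many scales. A distribution is assigned a value at a scale that separates its subset sums. That value is then extended to nearby distributions.

We use three known facts. For closed $Q\subseteq Q'$, write $Q\lhd Q'$ if $u$ returns a member of $Q$ whenever one argument lies in $Q'$ and the others lie in $Q$.

- **(F1)** [BP75] Prescribe values at some coordinates of a nonempty closed relation. If every set of at most $k$ prescriptions is met by some tuple, then one tuple meets them all.
- **(F2)** ([BKW12]; see [Koz16, Proposition 4.4].) Let $Q\lhd Q'\subseteq B^l$, where $Q$ projects onto $B\neq\emptyset$ in every coordinate. If $Q'$ contains all constant tuples over $B$, then $Q$ contains a constant tuple.
- **(F3)** [Hof52] For any finite collection of rational linear systems there is a constant $c$ with the following property. A point violating one of the systems by at most $\delta$, where $0<\delta<1/c$, lies within $c\delta$ of a rational solution of it.

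### 4.2. Schedules and Their Extension

We maintain a finite set of *walls*. Each wall $w$ has a closed interval, its *window*. A *placement* $\theta$ chooses a point $\theta_w$ in each window.

An *item* is a pair $(p,B)$, where $B$ is closed and contains the support of $p$. We use *bound* items, with $B=\langle\operatorname{supp}p\rangle$, and *free* items, with $B=D$. Several items may have the same $p$. A *state* is an item together with a placement.

For a relation $Q$, let $Q_{ij}(S)=\{y_j:y\in Q,\ y_i\in S\}$.

**DEFINITION 2.** A closed relation $Q\subseteq B_1\times\dots\times B_l$, $l\le k$, is *$e$-admissible* for states $(p_i,B_i,\theta^i)$ if:

- **(A1)** some distribution on $Q$ has its $i$th marginal within $e$ of $p_i$, for every $i$;
- **(A2)** $p_i(S)>\theta^i_w$ implies $p_j(Q_{ij}(S))>\theta^j_w$, for all $i\ne j$, $S\subseteq D$ and $w$.

A *schedule* on a set of items assigns a value in $B$ to each state $(p,B,\theta)$. It is *$e$-consistent* if these values satisfy all $e$-admissible relations.

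Projections of admissible relations are admissible. Consistency is preserved by decreasing $e$, discarding items, shrinking windows, and adding walls that the schedule ignores.

**LEMMA 4.1.** *There is a constant $c_0\ge1$ with the following property. Suppose every interval $[y,y+\mu)$, $0\le y\le1$, contains a window. Take a $c_0\mu$-consistent schedule and finitely many new bound items whose positive masses are at least $c_0\mu$. The schedule extends to a $\mu$-consistent one in which the value of each new item depends only on which inequalities $p(S)>\theta_w$ hold.*

*Proof.* We may assume there is a new item, so $\mu\le1/c_0$. Identify states of a new item that satisfy the same inequalities. This leaves finitely many new states and does not affect admissibility.

A *tree* is a finite constraint system whose incidence graph is a tree. Its variables are labeled by states and range over the corresponding sets $B$. Its constraints are $\mu$-admissible. A variable with an old label may occur in only one constraint.

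*Step 1. The projection of the solutions of a tree onto at most $k$ variables is $13k\mu$-admissible.*

By (A1), a constraint projects onto all of $B$ at each new variable. We may therefore prune to the subtree spanning the chosen variables. Condition (A2) is preserved under composition along paths, so it holds for the projection.

Let $R$ be the relation defined by a path, and let $p,p'$ be the distributions at its ends. Then $p'(R(S))\ge p(S)-\mu$ for all $S$. Otherwise a window inside $[p'(R(S)),p(S))$ would violate (A2). By the max-flow min-cut theorem, $R$ carries a flow of value at least $1-\mu$ from $p$ to $p'$. After normalization its marginals are within $\mu$ of $p$ and $p'$, regardless of the length of the path.

The pruned tree consists of at most $3k$ paths and single constraints, with the chosen variables among their ends. Couple their distributions along the tree, with disagreement probability at most $2\mu$ at each attachment. Conditioning on agreement proves (A1).

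*Step 2. Fixing one state.*

Call a choice of values for some states *safe* if every tree has a solution using these values wherever those states occur. For $c_0\ge13k$, Step 1 and (F1) show that the old schedule is safe. We extend a safe choice by one new state $v=(p,B,\theta)$.

Each tree with a distinguished variable labeled $v$ permits a nonempty set of values there, given the choices already made. Let $B^*$ be the intersection of these sets. Trees can be glued at that variable, so one tree $T^*$ permits exactly $B^*$. In particular, $B^*$ is nonempty and closed.

Take any tree and $l\le k$ variables labeled $v$, and attach $T^*$ at each. Let $R$ be the projection onto these variables of the solutions that use the chosen values. Let $R'$ be the projection of all solutions. Then $R\lhd R'$, and $R$ projects onto $B^*$ in each coordinate. Only finitely many pairs $(R,R')$ arise. By (F1), it is safe to choose $a$ for $v$ provided that
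$$(a,\dots,a)\in R\quad\text{for all these relations }R.\tag{1}$$

*Step 3. There is an $a$ satisfying* (1).

By Step 1 and (F3), there is a rational distribution $q$ within $O(\mu)$ of $p$ such that each $R'$ carries a rational distribution with all marginals $q$. For large $c_0$, the support of $q$ contains that of $p$, and so generates $B$. Let $N$ be a common denominator of all these distributions. Let $\Omega\subseteq B^N$ be the set of words with letter frequencies $q$.

Define a constraint system $J$ with variable set $\Omega$ and domain $B$. It imposes $R$ on $(x^1,\dots,x^l)$ whenever every column of these words lies in $R'$. Define $J'$ by imposing $R'$ instead. Each coordinate map $x\mapsto x_i$ solves $J'$. By closure, every value of $B$ at every variable extends to a solution of $J'$.

We solve $J$ by the procedure of Step 2, using trees built from the constraints of $J$. The empty choice is safe, since every $R$ projects onto $B^*$. At each step we obtain finitely many relations $P$, all projecting onto one set $B^{**}$, and we need a common constant tuple.

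In the tree defining $P$, drop the chosen values and replace each $R$ by $R'$. This gives a relation $P'$ with $P\lhd P'$. The solutions of $J'$ show that $P'$ contains every constant tuple over $B$. Apply (F2) to the product of the $P$'s and the product of the $P'$'s restricted to $B^{**}$. It supplies the required value. Thus $J$ has a solution $g$.

Apply a symmetric operation of arity $N!$ to the values $g(x\circ\tau)$, $\tau\in S_N$. The result $a$ does not depend on $x\in\Omega$. For each $R'$, its distribution supplies words $x^1,\dots,x^l\in\Omega$ with all columns in $R'$. Every tuple $(g(x^1\circ\tau),\dots,g(x^l\circ\tau))$ lies in $R$. Closure of $R$ gives (1).

Once all new states are fixed, safety for trees with a single constraint is $\mu$-consistency. ∎

### 4.3. Guarded Walls

A *guard* is a ternary $t\in\mathcal C$ with $t(x,y,x)=x$, as in Jónsson's identities. Put
$$\hat t(a,b)=(t(a,a,b),\,t(a,b,b)).$$
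These maps are closed under composition, since $\hat s\circ\hat t$ comes from the guard $s(t(x,x,z),t(x,y,z),t(x,z,z))$. For an operation $h$, let $h_i(a,b)$ be its value on $(a,\dots,a,b,\dots,b)$ with $i$ copies of $b$.

**LEMMA 4.2.** *There are $h\in\mathcal C$, of some arity $\nu$, and guards $t_1,\dots,t_\nu$ such that $\hat t_i\circ\hat t_i=\hat t_i$ and $\hat t_i$ fixes $(h_{i-1}(a,b),h_i(a,b))$ for all $a,b$.*

*Proof.* Let $\mathcal C$ act pointwise on its finitely many binary operations. For a pair $P$ of these, let $O(P)$ consist of $P$ and its images under all maps $\hat t$. We show by induction on $|O(P)|$ that there is an $h$ for which every pair $(h_{i-1}(P),h_i(P))$ is fixed by some $\hat t$.

If $P$ itself is fixed, take the unary identity. Otherwise start with $u$. The pair $P_i=(u_{i-1}(P),u_i(P))$ is the image of $P$ under a guard of the form $u(x,\dots,x,y,z,\dots,z)$. Hence $O(P_i)\subseteq O(P)\setminus\{P\}$, and induction gives an operation $h^i$ for $P_i$.

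Successively replace the argument corresponding to $P_i$ in the current operation $g$ by a block of arguments, forming
$$h^i\big(g(\dots,y_1,\dots),\,g(\dots,y_2,\dots),\,\dots\big).$$
This replaces $P_i$ by its chain of pairs. By idempotence, the other pairs are unchanged. The induction is complete.

Apply the result to the pair of projections, and replace each $\hat t_i$ by an idempotent power. ∎

From now on every wall $w$ has a guard $t_w$ with $\hat t_w\circ\hat t_w=\hat t_w$. An item has a *step* $(a,b)$ at $w$ if, for some number $z$, its value is $a$ when $\theta_w<z$ and $b$ otherwise. It is *tame* if it is constant, or has a step at some $w$ that is fixed by $\hat t_w$.

To *split* a wall with center $x$ and radius $(3\nu+1)\rho$, replace it by $2\nu+1$ walls with centers $x+3i\rho$, $|i|\le\nu$, and radius $\rho$. The middle wall keeps the name $w$ and its guard. In each of the two outer blocks, the $i$th wall from the right receives $t_i$.

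A new placement gives $2\nu+1$ old placements, one for each of these walls. The new value of an item is obtained by applying the following operation to its old values, listed from left to right:
$$g(x_1,\dots,x_\nu,y,z_1,\dots,z_\nu)=h\Big(\big(h\big((t_w(x_i,y,z_j))_{j\le\nu}\big)\big)_{i\le\nu}\Big).$$

**LEMMA 4.3.** *Splitting preserves $e$-consistency, leaves tame items unchanged, and makes every item with a step at $w$ tame.*

*Proof.* A relation admissible for the new placements is admissible for each of the $2\nu+1$ tuples of old placements. It is closed under $g$, so consistency is preserved. Items that do not depend on $w$ are unchanged by idempotence.

Take a step $(a,b)$ at $w$, and put $(a',b')=\hat t_w(a,b)$. As the arguments of $g$ change from $a$ to $b$, starting on the right, its value runs through
$$h_0(a,a'),\dots,h_\nu(a,a')=a',\qquad b'=h_0(b',b),\dots,h_\nu(b',b).$$
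Each consecutive pair is fixed by the guard of the corresponding wall. The new windows are disjoint, so at most one argument can vary. The item is therefore tame. If it was tame already, then $(a',b')=(a,b)$ and only the middle wall matters. ∎

Guards allow a constant value to be extended to nearby distributions, even those with larger support.

**LEMMA 4.4.** *Let $c_1=9k(k+1)2^{|D|}$. Suppose a schedule is $\mu$-consistent, all its items are tame, and all windows have radius $\rho$. Let $c_1e\le\mu\le1$ and $\rho'+c_1e\le\rho$. Shrink the windows about their centers to radius $\rho'$. Add any free items $(p,D)$, each copying the value of a constant item $(p^0,B^0)$ with $\|p-p^0\|\le e$. The resulting schedule is $e$-consistent.*

*Proof.* Let $Q$ be $e$-admissible for some states with placements $\theta^i$. Restrict each new coordinate to its set $B^0$, obtaining $Q^0$. The distribution in (A1) gives $Q^0$ mass at least $1-2ke$. After conditioning, its marginals are within $e'=(2k+2)e$ of the old distributions and of the distributions $p^0$.

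These distributions have at most $k2^{|D|}$ subset sums. In each original window choose $y_w^-$ below the shrunken window and $y_w^+$ above it, both more than $2e'$ from all these sums. The choice of $c_1$ permits this. If all coordinates use one such position for $w$, then (A2) at $w$ follows from (A1) with error $e'$.

For a vector $\lambda$ of signs $-,0,+$ indexed by the walls, replace every $\theta^i_w$ by $y_w^{\lambda_w}$ whenever $\lambda_w\ne0$. Let $a^\lambda$ be the resulting tuple of values, with the new items keeping their constants. We prove $a^\lambda\in Q$ by induction on the number of zeros in $\lambda$.

If there are no zeros, $Q^0$ is $\mu$-admissible with each new item replaced by $(p^0,B^0)$. Hence $a^\lambda\in Q^0$.

Otherwise let $\lambda_w=0$. Changing this sign gives tuples $a^-,a^+\in Q$. The projection of $Q$ onto the old coordinates is admissible for the placements given by $\lambda$. Thus some $b\in Q$ agrees with $a^\lambda$ on those coordinates. Now
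$$t_w(a^-,b,a^+)=a^\lambda.$$
On new coordinates this is the identity $t_w(x,y,x)=x$. On old coordinates it follows from tameness. Hence $a^\lambda\in Q$, and $\lambda=0$ gives the lemma. ∎

### 4.4. Proof of Theorem 4.1

Let $r_j=K^{-j}$, where $K$ is a sufficiently large integer constant. Let $j^*$ be the first index with $r_{j^*}\le\eta$. A finite set $Y$ of distributions is specified below.

We perform rounds $j=1,\dots,j^*$, starting with no walls and no items. Put $r=r_j$. At the start of the round, all items are tame, the schedule is $25c_0r$-consistent, the windows have radius $2r$, and their centers are at least $10r$ apart. Set
$$e=25c_0r_{j+1},\qquad \rho=2r_{j+1}+c_1e,\qquad \sigma=(3\nu+1)\rho.$$
Thus $\sigma=O(r/K)$, with an implied constant independent of $K$. The round has five steps.

1. Add walls of radius $2r$, keeping the centers $10r$ apart, until every point of $[0,2]$ is within $10r$ of a center. Their guard is the first projection.
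2. Apply Lemma 4.1, with $\mu=25r$, to the bound items of all unscheduled $q\in Y$ with $\operatorname{gap}(q)\ge25c_0r$.
3. Shift each center independently by a uniformly chosen multiple of $r_{j^*+1}$ in $[-r,r]$. Reduce the radius to $\sigma$. Discard any item added in step 2 that has two distinct subset sums in windows.
4. Split all walls.
5. Apply Lemma 4.4 with $\rho'=2r_{j+1}$. Add a free item for each pair consisting of a $p\in X$ and a settled bound item within $r_{j+1}$ of $p$.

To define *settled*, note that an item retained in step 3 has at most one subset sum $z$ in a window. It is therefore constant or has a step, and it is tame after step 4. If $z$ then lies in a window, call that wall the item's *own wall*. The item is settled if it has no own wall, or once $z$ has left the window of that wall. By Lemma 4.3, settled items are constant.

For large $K$, step 3 only shrinks windows, Lemma 4.4 applies, and the final centers are at least $10r_{j+1}$ apart. The conditions for the next round therefore hold.

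Consider an item added in step 2. Each of its subset sums lies in at most one window of radius $2r$, and distinct sums lie in distinct windows. A shift falls in a given interval of length $\ell\ge r_{j^*+1}$ with probability at most $\ell/r$. Given the past, the item is therefore discarded with probability at most
$$4^{|D|}(2\sigma/r)^2=O(K^{-2})\le\frac1{2K}.\tag{2}$$

**The map $f$.** Grant a request $(p,\varepsilon)$ if, at step 5 of some round $j$, there is a settled bound item $q$ with $\|p-q\|+\varepsilon\le r_{j+1}$.

To obtain $f$, add sufficiently fine walls after the last round and apply Lemma 4.1 to new bound items for all of $X$. Fix one placement, and let $f$ give their values. In (a), the relation $Q\cap\prod_i\langle\operatorname{supp}p_i\rangle$ is admissible, so (a) holds. The equality relation on $\langle\operatorname{supp}p\rangle$ forces every free item for $p$ to have value $f(p)$. This gives (b).

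**The probability of refusal.** Fix a request with $\varepsilon<1$. Let $1=\delta_0>\dots>\delta_l$ be the differences between subset sums of $p$ that exceed $\varepsilon$, and put $\delta_{l+1}=\varepsilon$. Then $l<4^{|D|}$. Let $c_2$ be the constant of (F3) for the systems that equate subset sums of a distribution.

For $0\le i\le l$, *phase* $i$ consists of the rounds $j$ satisfying
$$50c_0r_j\le\delta_i,\qquad r_{j+1}\ge(c_2+1)\delta_{i+1}.$$
The phases are disjoint intervals of rounds and occur in order.

For a nonempty phase, (F3) gives $q_i$ within $c_2\delta_{i+1}$ of $p$ such that $q_i(S)=q_i(T)$ whenever $|p(S)-p(T)|\le\delta_{i+1}$. Hence $\operatorname{gap}(q_i)\ge\delta_i/2$, and $q_i$ meets the gap condition of step 2 throughout the phase. The set $Y$ consists of these distributions, over all requests.

Let the phase run from $j_0$ to $j_1$. Say that it *fails* unless $q_i$ is scheduled and settled at step 5 of round $j_1$. Empty phases always fail. A request is refused only if all its phases fail.

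Condition on the rounds before $j_0$. Let $\tau\ge j_0$ be the first round at whose end $q_i$ is scheduled. By (2),
$$\Pr[\tau\ge j]\le(2K)^{-(j-j_0)}\qquad\text{for }j_0\le j\le j_1.$$
Suppose $\tau=j<j_1$. The item is unsettled in round $j_1$ only if the center of its own wall is then within $r_{j_1}$ of $z$. That center includes an independent shift made in round $j+1$, so this has probability at most $2r_{j_1}/r_{j+1}$. The phase therefore fails with conditional probability at most
$$(2K)^{-(j_1-j_0)}+\sum_{j=j_0}^{j_1-1}(2K)^{-(j-j_0)}\,2K^{j+1-j_1}\le(1+4K)\frac{r_{j_1}}{r_{j_0}}.$$

The definition of a phase gives $r_{j_1}/r_{j_0}=O(\delta_{i+1}/\delta_i)$. For an empty phase, $\delta_{i+1}/\delta_i$ is bounded below by a positive constant. In both cases the conditional failure probability is at most $C'\delta_{i+1}/\delta_i$, for a constant $C'$. The product over the phases telescopes to $(C')^{l+1}\varepsilon\le C\varepsilon$.

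**Complexity.** The algorithm only needs to determine which requests are granted. This depends on $Y$ and the windows, so the schedule and $f$ need not be computed. There are $O(1/\eta)$ walls, and each member of $Y$ is found by a linear program of constant dimension. ∎

## 5. THE PROBLEMS WITH NO CONSTANT FACTOR APPROXIMATION

By Theorem 2.1(ii), it suffices to prove hardness of TD$(H)$ for an extremal $H$. In the reductions below, a *heavy* node has weight exceeding the total weight of the source instance. A solution that deletes a heavy node can be replaced by a trivial solution of the source instance.

Every construction contains a heavy copy of $H$. After composing with an automorphism, we may assume that this copy is mapped identically. To *pin* a node $v$ to a node $a$ of the same sort, join $v$ to the neighbors of $a$ in the copy, and add a loop at $v$ if $a$ has one.

If $v$ survives with image $b$, then sending $a$ to $b$ and fixing all other nodes is an endomorphism. It is bijective, so $b=a$. Conversely, the value $a$ satisfies all the added edges.

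### 5.1. Templates without Near-Unanimity

As in [DKM18], we reduce from vertex cover in $l$-uniform hypergraphs. For $l\ge3$ this is NP-hard to approximate within $l-1-\varepsilon$ [DGKR05].

*Proof of Theorem* 1.1(ii). Let $q=l|V(H)|$. In $H^q$, pin each tuple having at least $q-1$ equal entries to that entry. This instance has no solution. Any fewer than $q$ pins are satisfied by a projection, since each pin excludes at most one projection.

Retain a minimal unsatisfiable set of pins. It has at least $q$ members, so $l$ of them prescribe the same value $a$. Call these $l$ nodes *terminals*, and make all other nodes heavy.

Given a hypergraph, create for each vertex a node of weight one pinned to $a$. For each hyperedge take a copy of the gadget, and identify its terminals with the nodes of that hyperedge. A gadget has no solution if all its terminals survive. By minimality, it has one if any terminal is deleted. These solutions agree on shared nodes, which all receive $a$. Thus the feasible deletion sets without heavy nodes are exactly the vertex covers. Since $l$ is arbitrary, the claim follows. ∎

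### 5.2. Templates without Symmetry

We use two further results.

- **(F4)** [LLZ05] A finite connected reflexive graph with an NU polymorphism is dismantlable. In particular, if it has at least two nodes, the closed neighborhood of some node is contained in that of another.
- **(F5)** ([EVW13]; see [DKM18, Theorem 1].) Suppose a finite constraint language contains equality and has an unsatisfiable instance whose basic linear relaxation has value zero. Assuming the Unique Games Conjecture, minimizing the weight of violated constraints is NP-hard to approximate within any constant.

Suppose $H$ has an NU polymorphism but no symmetric polymorphism of arity $q$. Let $\mathcal B$ be the set of idempotent homomorphisms $H^q\to H$. Write $f\sim g$ if $f(x)$ is adjacent to $g(y)$ whenever $x$ is adjacent to $y$. This makes $\mathcal B$ a reflexive graph. The group $S_q$ acts on it by permuting arguments. The NU polymorphism, applied pointwise, preserves $\sim$ and each connected component.

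**LEMMA 5.1.** *No component of $\mathcal B$ is invariant under $S_q$.*

*Proof.* Otherwise take a smallest nonempty invariant set $Z$ that induces a connected graph with an NU polymorphism. The nodes of $Z$ with inclusion-maximal closed neighborhoods form an invariant retract. Retracts inherit connectivity and NU polymorphisms, so these nodes are all of $Z$.

Keeping one node for each distinct closed neighborhood gives another retract. In it, no closed neighborhood contains another. By (F4) it has a single node, so $Z$ is a clique.

Choose $f\in Z$, and let $\bar x$ be a fixed representative of the orbit of $x\in H^q$. Put $g(x)=f(\bar x)$. Since $f\circ\tau\sim f\circ\tau'$ for all permutations $\tau,\tau'$, the map $g$ preserves edges. It is a symmetric polymorphism, a contradiction. ∎

Permutation constraints are also the source of hardness in [KZ26].

*Proof of Theorem* 1.1(iii). Let variables range over the components of $\mathcal B$, with constraints $y=\tau x$ for $\tau\in S_q$. This language contains equality. By Lemma 5.1, imposing all these constraints on one pair of variables is unsatisfiable. Uniform distributions give that instance relaxation value zero, so (F5) applies.

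We reduce this problem to TD$(H)$. A *block* is a copy of $H^q$ with each constant tuple pinned to its entry, so that its solutions are the members of $\mathcal B$. Two blocks are *linked* by joining $x$ in one to $y$ in the other whenever $x,y$ are adjacent in $H^q$. A link enforces $\sim$.

Represent each variable by a heavy block. For a constraint $y=\tau x$ of weight $\omega$, insert a linked chain of $|\mathcal B|$ new blocks between the two variable blocks, twisting the first link by $\tau$. Give each new node weight $\omega$.

If the constraint is satisfied, the chain can be labeled along a path in $\mathcal B$. If it is violated, deleting the chain costs $O(\omega)$. Conversely, a chain with no deleted node enforces its constraint. The reduction therefore loses only a constant factor. ∎

*Remark* 5.1. The criterion accounts for the contrast observed in [Hoc98]. If $M$ has no entry $*$, its templates have no edges. Then TD$(H)$ is vertex cover, after the forced deletions, and Theorem 2.1 gives a polynomial 2-approximation.

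Suppose instead that there are no lists, the diagonal of $M$ has no $*$, and $M[a,a]=M[b,b]$ and $M[a,b]=*$ for some $a,b$. The set $\{a,b\}$ is a template with one sort. Any extremal template above it has an edge $xy$ and no loop. A symmetric binary polymorphism would give a loop, since $(x,y)$ is adjacent to $(y,x)$. Hence, under the Unique Games Conjecture, every constant factor is NP-hard, whatever the other entries of $M$ are.

## EPILOGUE

We have not obtained polynomial time in Theorem 1.1(i) for all matrices. The only superpolynomial step is Lemma 2.1. Any constant factor algorithm recognizes the instances of optimum zero, so removing that step would also give randomized polynomial recognition for the matrices concerned. Whether quasi-polynomial recognition can always be made polynomial is the question left open in [FH06].
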